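# LQG Information Design in Large Networks: Noise-Freeness and Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether optimal information in linear-quadratic-Gaussian network games remains noise-free as the network grows. We assume that payoffs and the designer's objective link only neighbors, that the designer values the volatility of each action, and that the primitives are uniformly bounded and nondegenerate. Suppose that balls of radius $r$ contain at most $\gamma(r)$ agents and that $\sum_r r^3/\gamma(r)=\infty$, as in dimensions up to four. Then each optimal recommendation is determined, up to an exponentially small error, by nearby states and nearby payoff parameters. No symmetry is required. The series test is sharp. Consider welfare maximization with independent states and strategic complements of total strength at most $\alpha<1$. A growth bound of order $r^4\varphi(r)$, with $\varphi$ nondecreasing, guarantees a law of large numbers for optimal actions if and only if $\alpha\le 1/2$ or the series diverges. Otherwise, there are regular networks of bounded degree on which the designer turns independent shocks into aggregate fluctuations. For convergent sequences of undirected transitive networks, we compute the limiting noise under welfare maximization exactly.

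## 1 Introduction

An information structure is *noise-free* if the actions it induces are a deterministic function of the state. Miyashita and Ui (2025) establish a dichotomy for welfare maximization in linear-quadratic-Gaussian (LQG) network games. When all agents care about one common state, the designer may want to inject noise. When every agent's state has an idiosyncratic component, however small, the optimum is unique and noise-free.

In a large network, the second conclusion has two possible meanings. An agent's recommendation might be determined by the states of those around her. Alternatively, it might place a weight of order $n^{-1/2}$ on each of the $n$ states in the economy. Both recommendations are noise-free. The second, however, contains a component that is nearly independent of the fundamentals of any small group. The designer has then built a sunspot out of remote fundamentals.

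We ask which of these describes the optimum. The answer depends on how fast neighborhoods grow, and the critical dimension is four.

Our main theorem covers networks in which balls of radius $r$ contain at most $\gamma(r)$ agents, where
$$\sum_{r\ge1}\frac{r^3}{\gamma(r)}=\infty. \tag{1}$$
We impose a uniform version of the conditions under which Miyashita and Ui obtain noise-freeness, and require payoffs and the objective to link only neighbors. The weight of a state in an optimal recommendation then decays exponentially with distance, at a rate independent of population size. Interactions may be directed, heterogeneous, and of either sign, and they need not be weak. The recommendation is also exponentially insensitive to distant payoff parameters, so it can be approximated by solving the design problem on a small ball.

We then show that (1) is sharp. Consider utilitarian welfare with independent states and strategic complements of total strength at most $\alpha<1$. Among growth bounds $r^4\varphi(r)$ with $\varphi$ nondecreasing, locality is guaranteed exactly when $\alpha\le1/2$ or (1) holds. Thus growth of order $r^4\log r$ always suffices, whereas $r^4(\log r)^{1+\epsilon}$ does not when $\alpha>1/2$. In the counterexamples, all agents have the same bounded number of neighbors, and yet the average action stays random as $n\to\infty$.

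The proof of locality studies the matrix $A_\Lambda$ in the dual semidefinite program. Noise-freeness follows from its invertibility, and locality follows from a uniform lower bound on its eigenvalues. Incentive constraints bound the variance of each action. Under (1), a small eigenvalue would force some agent's variance above that bound.

*Related literature.* The model and its duality theory are due to Miyashita and Ui (2025). Their Corollary 10 gives noise-freeness for each finite network, without estimates that are uniform in its size. Smolin and Yamashita (2026) show that linear disclosure is uniquely optimal in symmetric games with interdependent normal values. Bergemann, Heumann, and Morris (2015) show that information can generate aggregate volatility from idiosyncratic shocks when everyone responds to the population average. We claim no novelty for that all-to-all case. Our question is when sparse interaction permits the same effect. Acemoglu et al. (2012) obtain aggregate fluctuations from asymmetries in network influence, whereas our examples are regular networks.

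Dimension four has a precedent in statistical physics. Imry and Ma (1975) predicted, and Aizenman and Wehr (1990) proved, that random fields destroy order in lattice systems with continuous symmetry up to that dimension. Dario, Harel, and Peled (2021) give quantitative bounds. Our calculation for transitive networks adapts the saddle-point analysis of the spherical model (Berlin and Kac, 1952; Lacour-Gayet and Toulouse, 1974). General networks require a different argument, because every agent has her own endogenous multiplier.

The series in (1) also governs square-summability of Green functions of graph Laplacians; see Gu, Hao, Huang, and Sun (2026). Their proof uses electrical flows. Since $A_\Lambda$ need not be a Laplacian, we use test polynomials. To pass from eigenvalue bounds to exponential decay, we follow Demko, Moss, and Smith (1984) and Shin, Anitescu, and Zavala (2022). The latter assume uniform second-order conditions, and establishing such conditions is our main task.

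*Organization.* Section 2 illustrates the results on lattices. Section 3 sets up the model, and Section 4 states the locality theorems. Section 5 gives the sharp characterization and treats transitive networks. Section 6 discusses the scope of the results. All proofs are in the appendices.

## 2 Leading example

Agents occupy the torus $(\mathbb Z/L\mathbb Z)^d$, whose adjacency matrix is $G$. Agent $i$ has payoff
$$\Big(\theta_i+\beta\sum_j g_{ij}a_j\Big)a_i-\frac{a_i^2}{2},$$
where the $\theta_i$ are independent standard normal variables and $\alpha\equiv2d\beta\in(0,1)$. The designer maximizes utilitarian welfare, which in equilibrium equals half the sum of the action variances.

Let $Q=I-\beta G$, and let $\nu_L$ be the distribution of its eigenvalues. Full disclosure induces the actions $Q^{-1}\theta$. These are exponentially local in every dimension, and their average has variance $O(1/n)$. The optimal recommendations are instead $\sigma=\frac12(Q-tI)^{-1}\theta$, where $t\in(0,1-\alpha)$ solves the obedience condition
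$$\int\frac{q-2t}{(q-t)^2}\,d\nu_L(q)=0. \tag{2}$$

The issue is whether $t$ stays away from the smallest eigenvalue $1-\alpha$ as $L$ grows. Let $\omega=d^{-1}\sum_{l=1}^d\cos U_l$, with the $U_l$ independent and uniform on $[0,2\pi]$, and put
$$g_1=\mathrm E[(1-\omega)^{-1}],\qquad g_2=\mathrm E[(1-\omega)^{-2}].$$
The constant $g_2$ is finite exactly when $d\ge5$.

For $d\le4$, the limiting integral in (2) tends to $-\infty$ as $t\uparrow1-\alpha$. The root therefore stays in the interior, and recommendations are local. For $d\ge5$, the limiting equation may have no root. Proposition 4 shows that the variance of a recommendation left unexplained by arbitrarily large fixed neighborhoods then tends to
$$S=\frac{\max\{0,\ \alpha g_1-(1-\alpha)g_2\}}{4\alpha^2(1-\alpha)}. \tag{3}$$
This is positive when $\alpha>g_2/(g_1+g_2)$, although every finite optimum is noise-free.

The calculation relies on symmetry to reduce $n$ incentive constraints to one. We now drop that assumption.

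## 3 Model

We write $|x|$ for the Euclidean norm of a vector and $\|T\|$ for the operator norm of a matrix. The positive semidefinite order is $\succeq$, and $\operatorname{Diag}(x)$ is the diagonal matrix with diagonal $x$.

### 3.1 Setup

The agents $[n]=\{1,\dots,n\}$ are the vertices of an undirected graph. Let $B(i,r)=\{j:\operatorname{dist}(i,j)\le r\}$. Given a nondecreasing function $\gamma$, the graph has *growth $\gamma$* if $|B(i,r)|\le\gamma(r)$ for all $i$ and all integers $r\ge1$. A matrix has *range $r$* if its $(i,j)$ entry vanishes whenever $\operatorname{dist}(i,j)>r$.

The state is $\theta\sim N(0,Z)$, and agent $i$'s payoff is
$$u_i(a,\theta)=\Big(\theta_i-\sum_{j\ne i}q_{ij}a_j\Big)a_i-\frac{q_{ii}a_i^2}{2}.$$
The designer commits to a joint distribution of the state and private signals $(\eta_i)$. She maximizes $\mathrm E[\sigma^\top V\sigma]$, where $V$ is symmetric and $\sigma$ is the equilibrium action profile. This is the personal-state environment of Miyashita and Ui, written in the state-independent form given by their Lemma 4.

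**Definition 1.** For $\delta\in(0,1)$, the environment $(Q,V,Z)$ is *$\delta$-bounded* if $Q$ and $V$ have range one and, for every $i$,
$$\frac{Q+Q^\top}{2}\succeq\delta I,\qquad Z\succeq\delta I,\qquad v_{ii}\ge\delta,\qquad \max\{\|Q\|,\|V\|,z_{ii}\}\le\frac1\delta .$$

The matrix $Q$ need not be symmetric, and states may be correlated at any distance. For example, take $Q=I-\beta G$ with $G$ undirected, $V=I$, and $Z=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. This environment is $\delta$-bounded if $\delta\le1/2$ and both $|\beta|\,\|G\|$ and $\rho$ lie in $[0,1-\delta]$.

### 3.2 Optimal recommendations

Every information structure has a unique square-integrable equilibrium (Ui, 2016; Miyashita and Ui, 2025, Lemma 1). It is characterized by $\mathrm E[\theta_i-(Q\sigma)_i\mid\eta_i]=0$, and hence satisfies
$$\mathrm E\big[\sigma_i(\theta_i-(Q\sigma)_i)\big]=0,\qquad i\in[n]. \tag{4}$$
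For $\Lambda=\operatorname{Diag}(\lambda)$, define
$$A_\Lambda=\frac{\Lambda Q+Q^\top\Lambda}{2}-V,\qquad K_\Lambda=\frac12A_\Lambda^{-1}\Lambda .$$
The next lemma essentially restates Theorem 3 and Corollary 10 of Miyashita and Ui. We include a short proof.

**Lemma 1.** *In a $\delta$-bounded environment, there is a unique $\Lambda$ such that $A_\Lambda\succ O$ and $\sigma=K_\Lambda\theta$ satisfies (4). Privately recommending these actions is optimal, and every optimal information structure induces them almost surely.*

From now on, $\Lambda$, $A$, $K=[k_{ij}]$, and $\sigma$ refer to this optimum. We study the *residual variance* and the *average action*,
$$R_i(r)\equiv\operatorname{Var}\big[\sigma_i\mid\theta_j,\ j\in B(i,r)\big],\qquad \bar\sigma\equiv\frac1n\sum_i\sigma_i .$$

**Definition 2.** A family of environments is *uniformly noise-free* if $R_i(r)\to0$ as $r\to\infty$, uniformly over the environments and their agents.

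## 4 Main results

**Theorem 1.** *Let $\gamma$ satisfy (1). There are $C,c>0$, depending only on $\delta$ and $\gamma$, such that the following hold in every $\delta$-bounded environment on a graph with growth $\gamma$.*

i) *$cI\preceq A\preceq CI$, and $c\le\lambda_i\le C$ for all $i$.*

ii) *$|k_{ij}|\le Ce^{-c\operatorname{dist}(i,j)}$ and $R_i(r)\le Ce^{-cr}$ for all $i,j,r$.*

iii) *If the states are independent, then $\operatorname{Var}[\bar\sigma]\le C/n$.*

Part (i) is the substantive step. The multipliers are endogenous, and Section 2 shows that in five dimensions they can make $A$ asymptotically singular while the primitives stay $\delta$-bounded.

Theorem 1 says that distant *states* hardly matter. The weights on nearby states could still depend on the whole network, because the $n$ multipliers are determined jointly. The next result rules this out.

**Theorem 2.** *Let $\gamma$ satisfy (1). Consider $\delta$-bounded environments $(Q,V,Z)$ and $(\tilde Q,\tilde V,Z)$ on the same graph with growth $\gamma$, with optimal recommendations $\sigma$ and $\tilde\sigma$. If $\tilde Q-Q$ and $\tilde V-V$ vanish in all rows and columns indexed by $B(i,r)$, then*
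$$\mathrm E[(\sigma_i-\tilde\sigma_i)^2]\le Ce^{-cr},$$
*where $C,c>0$ depend only on $\delta$ and $\gamma$.*

For an application, set to zero all entries of $Q$ and $V$ that connect $B(i,r+1)$ with its complement. This preserves $\delta$-boundedness, and the conditions in Lemma 1 split into two separate systems. The designer can therefore compute $\sigma_i$ with mean squared error $\epsilon$ by solving her problem on a ball of radius $O(\log(1/\epsilon))$, whatever the size of the network.

## 5 Applications to network games

In this section, $G$ is the adjacency matrix of a connected, unweighted, undirected network with maximum degree $\Delta$. We set $Q=I-\beta G$ and $V=I$, so the designer maximizes utilitarian welfare.

### 5.1 Aggregate fluctuations from independent shocks

Fix $\alpha\in(0,1)$ and a nondecreasing function $\varphi:\mathbb N\to[1,\infty)$. Let $\mathcal F_M$ be the family of these environments in which $Z=I$, $0\le\beta\Delta\le\alpha$, and the network has growth $Mr^4\varphi(r)$.

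**Theorem 3.** *The following are equivalent.*

i) *For every $M$, the family $\mathcal F_M$ is uniformly noise-free.*

ii) *For every $M$, $\operatorname{Var}[\bar\sigma]\to0$ along every sequence in $\mathcal F_M$ with $n\to\infty$.*

iii) *Either $\alpha\le1/2$ or $\sum_r 1/(r\varphi(r))=\infty$.*

*If (iii) holds, then $R_i(r)\le Ce^{-cr}$ and $\operatorname{Var}[\bar\sigma]\le C/n$ on each $\mathcal F_M$.*

*If (iii) fails, fix any $h_0>0$ with*
$$h_0^2<\frac{2\alpha-1}{4\alpha^2(1-\alpha)} .$$
*Then some $\mathcal F_M$ contains arbitrarily large regular networks with the following property. There is a standard normal variable $\xi=\sum_jw_j\theta_j$, with $0<w_j\le C/\sqrt n$, such that $\operatorname{Cov}[\sigma_i,\xi]\ge h_0$ for every agent $i$.*

The variable $\xi$ acts as a sunspot. The states of any $o(n)$ agents explain a vanishing fraction of its variance, but every action responds to it. Under full disclosure on the same networks, the average action has variance at most $1/((1-\alpha)^2n)$. The aggregate fluctuations are thus created by the designer. By Lemma 1, every welfare-maximizing information structure creates them.

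### 5.2 Transitive networks

A network is *transitive* if its automorphisms can map any agent to any other. For such networks, we can compute the residual variance for either sign of $\beta$ and for correlated states.

**Proposition 4.** *Fix $\beta$ and $\rho\in[0,1)$, and let $Z=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. Consider transitive networks of a common degree $\Delta$, with $n\to\infty$. Suppose that the eigenvalue distribution of $Q$ converges weakly to $\nu$, and that its smallest eigenvalue converges to $q_*>0$. Let $\nu^\rho$ be $(1-\rho)\nu$ plus an atom of mass $\rho$ at $1-\beta\Delta$. Then*
$$\lim_{r\to\infty}\liminf_{n\to\infty}R_i(r)=\lim_{r\to\infty}\limsup_{n\to\infty}R_i(r)=S,$$
*where*
$$S\equiv\frac1{4q_*}\max\Big\{0,\int\frac{q-2q_*}{(q-q_*)^2}\,d\nu^\rho(q)\Big\}$$
*and the integrand is $-\infty$ at $q=q_*$.*

Formula (3) follows by setting $\rho=0$, $q=1-\alpha\omega$, and $q_*=1-\alpha$.

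**Example 1.** Consider strategic substitutes on tori of even side, with $\alpha=2d|\beta|<1$. When $\rho=1$, Proposition 13 of Miyashita and Ui shows that full disclosure gives way to a noisy optimum exactly when $\alpha>1/3$. When $\rho<1$ and $d\ge5$, Proposition 4 gives $S>0$ exactly when
$$\alpha>\frac{4(1-\rho)g_2+\rho}{4(1-\rho)(g_1+g_2)+3\rho}.$$
This cutoff tends to $1/3$ as $\rho\uparrow1$. In five or more dimensions, the abrupt disappearance of noise under private values is therefore a finite-population effect. For $d\le4$, we have $S=0$ for every $\rho<1$, so the dichotomy survives in the limit.

## 6 Discussion

*Scope of the characterization.* Theorem 3 identifies the growth bounds that guarantee locality. It does not say that every fast-growing network has aggregate fluctuations. Proposition 4 settles individual sequences of transitive networks, and we do not have a corresponding criterion for arbitrary networks. The cutoff $1/2$ is proved for strategic complements and independent states. Example 1 shows that it can be lower under substitutes with correlated states.

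*Approximate optimality.* Our results describe the exact optimum. When that optimum is not local, we do not claim that local rules lose much welfare. How the loss depends on the radius of the rule is a separate question.

## Appendix A. Proofs of main results

The positive constants $C$ and $c$ may change from line to line, but never depend on $n$. We first record two facts about matrices of range one. The first is a version of the estimate of Demko, Moss, and Smith (1984). It also applies to block matrices acting on a direct sum of Hilbert spaces, one for each vertex.

**Lemma A1.** *Suppose that $T$ has range one and $\|T\|,\|T^{-1}\|\le L$. For each $r\ge0$, some matrix of range $r$ is within $Ce^{-cr}$ of $T^{-1}$ in operator norm. In particular, $\|(T^{-1})_{ij}\|\le Ce^{-c\operatorname{dist}(i,j)}$. The constants depend only on $L$.*

*Proof.* We have $T^{-1}=L^{-2}\sum_{l\ge0}(I-L^{-2}T^*T)^lT^*$. The $l$-th summand has range $2l+1$ and norm at most $L(1-L^{-4})^l$. Truncate the series. ∎

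The second fact is the source of the exponent four.

**Lemma A2.** *Suppose that $H$ is symmetric, has range one, and satisfies $O\prec H\preceq I$. Let $\epsilon$ be its smallest eigenvalue. Then some vertex $i$ satisfies*
$$\sum_{1\le r\le\epsilon^{-1/2}}\frac{r^3}{|B(i,2r)|}\le9\,(H^{-2})_{ii}.$$

*Proof.* Choose an eigenvector $f$ for $\epsilon$ and a vertex $i$, normalized so that $f_i=1=\max_j|f_j|$. Let $F_r$ be the polynomial of degree $r-1$ defined by
$$F_r(\sin^2t)=\Big(\frac{\sin rt}{r\sin t}\Big)^2 .$$
Then $F_r(0)=1$, and $0\le F_r(y)\le\min\{1,1/(r^2y)\}$ on $[0,1]$.

The matrix $P_r=F_r(H-\epsilon I)^2$ has range $2r$ and satisfies $P_rf=f$. Applying the Cauchy–Schwarz inequality to the $i$-th coordinate of this equation gives
$$\frac1{|B(i,2r)|}\le(P_r^2)_{ii}=\big(F_r(H-\epsilon I)^4\big)_{ii}. \tag{A1}$$
The same vertex $i$ works for every $r$.

For $x\in[\epsilon,1]$ and $r\le\epsilon^{-1/2}$, we have $F_r(x-\epsilon)\le\min\{1,2/(r^2x)\}$. Indeed, if $x\ge2\epsilon$ then $x-\epsilon\ge x/2$, and otherwise $2/(r^2x)>1$. With $a=\sqrt{2/x}\ge1$, it follows that
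$$\sum_{r\le\epsilon^{-1/2}}r^3F_r(x-\epsilon)^4\le\sum_{r\le a}r^3+a^8\sum_{r>a}r^{-5}\le a^4+a^3+\frac{a^4}4\le\frac9{x^2}.$$
Hence $\sum_{r\le\epsilon^{-1/2}}r^3F_r(H-\epsilon I)^4\preceq9H^{-2}$. Take the $(i,i)$ entry and use (A1). ∎

### Proof of Lemma 1

For square-integrable $\sigma$, define the Lagrangian
$$\mathcal L(\sigma,\lambda)=\mathrm E[\sigma^\top V\sigma]+\sum_i\lambda_i\mathrm E[\sigma_i(\theta_i-(Q\sigma)_i)].$$
The set $D=\{\lambda:A_\Lambda\succ O\}$ is open and contains all large multiples of $\mathbf 1$. On $D$, completing the square yields
$$\mathcal L(\sigma,\lambda)=f(\lambda)-\mathrm E\big[(\sigma-K_\Lambda\theta)^\top A_\Lambda(\sigma-K_\Lambda\theta)\big], \tag{A2}$$
where $f(\lambda)=\frac14\operatorname{tr}(Z\Lambda A_\Lambda^{-1}\Lambda)$. Positive definiteness also gives
$$\lambda_i>\frac{v_{ii}}{q_{ii}}\ge\delta^2,\qquad (A_\Lambda^{-1})_{ii}\ge\frac1{\lambda_iq_{ii}-v_{ii}}\ge\frac\delta{\lambda_i}. \tag{A3}$$
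Since $f\ge\frac\delta4\sum_i\lambda_i^2(A_\Lambda^{-1})_{ii}$, the function $f$ dominates positive multiples of both $\sum_i\lambda_i$ and $\operatorname{tr}A_\Lambda^{-1}$. It therefore attains its minimum in $D$. By the envelope theorem, the first-order condition is (4) for $\sigma=K_\Lambda\theta$.

By joint normality, (4) implies $\mathrm E[\theta_i-(Q\sigma)_i\mid\sigma_i]=0$, so following these recommendations is an equilibrium. Every equilibrium under any information structure satisfies (4). By (A2), its value is at most $f(\lambda)$, with equality only if it equals $K_\Lambda\theta$ almost surely.

It remains to show that $\Lambda$ is unique. The identities used for this will also be needed later. Let $X=[x_{ij}]=KZK^\top$ and $s_i=\sqrt{x_{ii}}$. By (A3), $k_{ii}\ge\delta/2$, so $s_i^2\ge\delta^3/4$. Define
$$\hat q_{ij}=\frac{q_{ij}x_{ij}}{s_is_j},\qquad \hat v_{ij}=\frac{v_{ij}x_{ij}}{s_is_j}.$$
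With $\Sigma=\operatorname{Diag}(\sigma_i/s_i)$, we have $\hat Q=\mathrm E[\Sigma Q\Sigma]$ and $\mathrm E[\Sigma^2]=I$. Thus $(\hat Q+\hat Q^\top)/2\succeq\delta I$ and $\|\hat Q\|,\|\hat Q^{-1}\|\le1/\delta$. Moreover,
$$(\hat Qs)_i=\frac{\operatorname{Cov}[\sigma_i,\theta_i]}{s_i},\qquad \hat Q^\top\Lambda s=2\hat Vs. \tag{A4}$$
The first identity is (4). For the second, write $2A\sigma=\Lambda\theta$ as
$$Q^\top\Lambda\sigma-2V\sigma=\Lambda(\theta-Q\sigma),$$
take the covariance of the $i$-th coordinate with $\sigma_i$, and use (4). The second identity determines $\Lambda$ from the unique optimal $\sigma$. *Q.E.D.*

### Proof of Theorem 1

*Step 1: growth is subexponential.* Condition (1) implies $\gamma(r)\le r^5$ for infinitely many $r$. Given $a>0$, we can thus choose $r_0$ with $\gamma(r_0)\le e^{ar_0/2}$. Since $|B(i,lr_0)|\le\gamma(r_0)^l$ for all $l\ge1$,
$$\sum_je^{-a\operatorname{dist}(i,j)}\le C(a,\gamma). \tag{A5}$$

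*Step 2: variances and multipliers are bounded.* The matrix $\hat Q$ has range one. By Lemma A1 and (A5), the absolute row and column sums of $\hat Q^{-1}$ are at most $C$. The first right-hand side in (A4) is at most $\delta^{-1/2}$ in absolute value, so $s_i\le C$. Each row of $\hat V$ has at most $\gamma(1)$ nonzero entries, all bounded by $1/\delta$. The second identity in (A4) therefore gives $\lambda_is_i\le C$. As $s_i^2\ge\delta^3/4$, we conclude that $\delta^2\le\lambda_i\le C$, and hence that $\|A\|\le L$ for some $L=L(\delta,\gamma)$.

*Step 3: the eigenvalues of $A$ are bounded below.* We have
$$X\succeq\frac\delta4A^{-1}\Lambda^2A^{-1}\succeq\frac{\delta^5}4A^{-2}.$$
Thus $(A^{-2})_{ii}\le C$ for every $i$. Let $\epsilon$ be the smallest eigenvalue of $A/L$. Lemma A2 gives
$$\sum_{r\le\epsilon^{-1/2}}\frac{r^3}{\gamma(2r)}\le C .$$
The full series diverges, by (1) and the monotonicity of $\gamma$. Hence $\epsilon\ge c$, which proves (i).

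*Step 4: locality.* Lemma A1 applied to $A$ gives the bound on $k_{ij}$. By (A5),
$$R_i(r)\le\operatorname{Var}\Big[\sum_{j\notin B(i,r)}k_{ij}\theta_j\Big]\le\frac1\delta\Big(\sum_{j\notin B(i,r)}|k_{ij}|\Big)^2\le Ce^{-cr}.$$
Finally, $\operatorname{Var}[\bar\sigma]\le\|K\|^2\|Z\|/n$, and $\|Z\|\le1/\delta$ when the states are independent. *Q.E.D.*

### Proof of Theorem 2

Interpolate linearly between the two environments, with parameter $t\in[0,1]$. Every intermediate environment is $\delta$-bounded, so the bounds just proved hold along the whole path.

Let $\mathcal H$ be the span of $\theta_1,\dots,\theta_n$, with the covariance inner product. Regard $(\sigma_i,\lambda_i)\in\mathcal H\oplus\mathbb R$ as the variable at vertex $i$. The optimum is a critical point of $\mathcal L$, and the Hessian there is
$$T=\begin{bmatrix}-2A&F\\F^*&O\end{bmatrix},\qquad Fy=\operatorname{Diag}(y)(\theta-Q\sigma)-Q^\top\operatorname{Diag}(y)\sigma\quad(y\in\mathbb R^n).$$
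This operator has range one and norm at most $C$.

By (4), the inner product of $(Fy)_i$ with the unit vector $\sigma_i/s_i$ is $-(\hat Q^\top\operatorname{Diag}(s)y)_i$. Hence $\|Fy\|\ge\delta(\min_is_i)|y|\ge c|y|$. Both $A$ and the Schur complement $\frac12F^*A^{-1}F$ are therefore bounded below by $cI$. Block inversion gives $\|T^{-1}\|\le C$.

By the implicit function theorem, the critical point extends smoothly to nearby $t$. The condition $A\succ O$ persists, so Lemma 1 shows that this extension is the optimum. Its derivative is $-T^{-1}b$, where $b=\partial_t\nabla\mathcal L$. Writing $\dot Q=\tilde Q-Q$ and $\dot V=\tilde V-V$, we have
$$b_j=\Big((2\dot V\sigma-\Lambda\dot Q\sigma-\dot Q^\top\Lambda\sigma)_j,\ -\mathrm E[\sigma_j(\dot Q\sigma)_j]\Big).$$
These blocks have norm at most $C$ and vanish for $j\in B(i,r)$. Lemma A1 and (A5) give $\|d\sigma_i/dt\|_{\mathcal H}\le Ce^{-cr}$. Integrating over $t$ completes the proof. *Q.E.D.*

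## Appendix B. Proofs for Section 5

We need three lemmas for Theorem 3. The first handles $\alpha\le1/2$.

**Lemma B1.** *If $Q=I-\beta G$, $V=Z=I$, $\Delta\ge1$, and $0\le\beta\Delta\le1/2$, then $2\le\lambda_i\le9.2$ for all $i$, and $A\succeq I/(2880\Delta)$.*

*Proof.* Put $w_{ij}=\beta g_{ij}$ and $d_i=\sum_jw_{ij}\le1/2$. By (A4),
$$s_i\le1+\sum_jw_{ij}s_j,\qquad \lambda_is_i\le2s_i+\sum_jw_{ij}\lambda_js_j .$$
Taking maxima gives $s_i\le2$ and $\lambda_is_i\le8$, and then $\lambda_i\le2+4/s_i$. By (A3), $s_i\ge k_{ii}\ge\lambda_i/(2(\lambda_i-1))>1/2$. Hence $\lambda_i\le10-8/\lambda_i$, which implies $\lambda_i\le9.2$.

The matrix $A$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. The same then holds for $K$ and $X$. The second identity in (A4) reads
$$(\lambda_i-2)s_i^2=\sum_jw_{ij}\lambda_jx_{ij},$$
so $\lambda_i\ge2$. For $i\ne j$, the equation $(AK)_{ij}=0$ gives $(\lambda_i-1)k_{ij}\ge2w_{ij}k_{jj}\ge w_{ij}$. Thus $x_{ij}\ge k_{ij}k_{jj}\ge w_{ij}/18$, and
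$$\lambda_i-2\ge\frac1{36}\sum_jw_{ij}^2\ge\frac{d_i^2}{36\Delta}.$$

Let $p_i=\lambda_i-1-(\lambda_i-2)/20$. This equals $1$ at $\lambda_i=2$ and $2.8^2$ at $\lambda_i=9.2$. The function $4\sqrt{p_ip_j}-\lambda_i-\lambda_j$ is concave on $[2,9.2]^2$ and nonnegative at the four corners, so it is nonnegative throughout. For any vector $f$, we thus have $(\lambda_i+\lambda_j)|f_if_j|\le2(p_if_i^2+p_jf_j^2)$. Summing over edges with weights $w_{ij}$ yields
$$f^\top Af\ge\sum_i\Big[\frac{\lambda_i-2}{20}+(1-2d_i)p_i\Big]f_i^2\ge\sum_i\Big[\frac{d_i^2}{720\Delta}+1-2d_i\Big]f_i^2\ge\frac{|f|^2}{2880\Delta}.\qquad∎$$

Next we construct graphs that grow just too fast for (1). The construction follows the idea of Laakso (2000); see also Barlow (2004). Suppose that $\sum_r1/(r\varphi(r))<\infty$, or equivalently that $\sum_j1/\varphi(2^j)<\infty$. Set $b_0=0$ and
$$b_j=\min\{b_{j-1}+1,\ 1+\lfloor\log_2\varphi(2^j)\rfloor\}.$$
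Then $b_1=1$, $b_j-b_{j-1}\in\{0,1\}$, and $2^{b_j}\le2\varphi(2^j)$. Also $2^{-b_j}\le\frac122^{-b_{j-1}}+1/\varphi(2^j)$, so
$$\sum_j2^{-b_j}<\infty. \tag{B1}$$

For $J\ge2$, the graph $G_J$ has vertices $(x,w)\in(\mathbb Z/2^J\mathbb Z)^4\times\{0,1\}^{b_J}$. Each vertex is joined to its eight torus neighbors with the same $w$. It is also joined to the vertex obtained by flipping bit number $b_{v+1}$ of $w$, where $v=v(x_1)$ is the largest integer at most $J-1$ such that $2^v$ divides $x_1$. Thus $G_J$ is $9$-regular. Write $m_j=16^j2^{b_j}$, and let $\mathcal E(f)$ be the sum of the squared differences of $f$ across edges.

**Lemma B2.** *The graph $G_J$ is connected and has growth $1296\,r^4\varphi(r)$. If $1\le j\le J$ and $f$ is supported on at most $m_j/2$ vertices, then $|f|^2\le2\cdot4^j\mathcal E(f)$.*

*Proof.* Let $2^j\le r<2^{j+1}$. Within a ball of radius $r$, the coordinate $x_1$ takes at most $2^{j+2}$ consecutive values. At most one of these has $v(x_1)\ge j+2$. Hence at most $b_{j+2}+1\le b_j+3$ bits can change, and the ball has at most $(2r+1)^42^{b_j+3}\le1296\,r^4\varphi(r)$ vertices.

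Now fix $1\le j\le J$, and partition the vertices into cells of size $m_j$. In each cell, $x$ ranges over a dyadic cube of side $2^j$, the first $b_j$ bits are free, and the other bits are fixed. We claim that a function $f$ with mean zero on a cell satisfies $|f|^2\le4^j\mathcal E(f)$, where both sides are restricted to that cell.

Expand $f=\sum_Uf_U(x)\chi_U(w)$ in the orthonormal Walsh characters, indexed by sets $U$ of free bits. Both sides split into sums over $U$. The term of $\mathcal E(f)$ indexed by $U$ is the energy of $f_U$ on the cube, plus $2f_U(x)^2$ for each $x$ at which the flipped bit belongs to $U$.

- If $U=\emptyset$, then $f_U$ has mean zero. The claim follows because the cube's Laplacian has spectral gap at least $4\sin^2(\pi/2^{j+1})\ge4^{-j}$.
- If $U\ne\emptyset$, note that $v(x_1)$ takes all the values $0,\dots,j-1$ in the cube. Every line in the first coordinate direction therefore contains a point $x^\circ$ whose flipped bit lies in $U$. On that line, the Cauchy–Schwarz inequality bounds each $f_U(x)^2$ by $2^j$ times the sum of $f_U(x^\circ)^2$ and the line's energy. Summing over the $2^j$ points of each line gives the claim.

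Taking $j=J$ shows that $G_J$ is connected. Finally, suppose that $f$ is supported on at most $m_j/2$ vertices. By Cauchy–Schwarz, subtracting its mean on each cell removes at most half of $|f|^2$. Applying the claim in every cell proves the lemma. ∎

**Lemma B3.** *Let $L$ be a weighted Laplacian of $G_J$ with all edge weights at least one. If $\sum_iy_i=0$ and $\sum_i|y_i|\le1$, then $Lg=y$ has a solution with $|g|\le C$, where $C$ depends only on $\varphi$.*

*Proof.* We use the classical method of truncation. Take a solution with median zero. Let $t_j$ be the least $t\ge0$ such that $|\{g>t\}|\le m_j/2$. Then $\max g_+=t_0\ge\dots\ge t_J=0$. Put
$$D_j=t_{j-1}-t_j,\qquad f_j=\min\{(g-t_j)_+,D_j\},$$
so that $g_+=\sum_{j=1}^Jf_j$.

Since $f_j$ is a nondecreasing $1$-Lipschitz function of $g$, we have $\mathcal E(f_j)\le f_j^\top Lg\le D_j$. Its support has at most $m_j/2$ vertices. If $D_j>0$, then $f_j=D_j$ on more than $m_{j-1}/2$ vertices, by the minimality of $t_{j-1}$. Lemma B2 gives $D_j^2m_{j-1}/2\le2\cdot4^jD_j$. As $m_j\le32m_{j-1}$, it follows that $D_j\le128\cdot4^j/m_j$. Therefore
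$$|g_+|^2\le\sum_{j\le k}m_jD_jD_k\le C\sum_k\frac{16^k}{m_k}=C\sum_k2^{-b_k},$$
which is bounded by (B1). The same argument applies to $-g$. ∎

### Proof of Theorem 3

Suppose that (iii) holds. If the series diverges, apply Theorem 1 with $\delta=\min\{1-\alpha,1/2\}$. If $\alpha\le1/2$, note that $\Delta\le M\varphi(1)$. Lemmas B1 and A1 then show that $\|K\|\le C$ and that $K$ is within $Ce^{-cr}$ of a matrix of range $r$. Since $Z=I$, both stated bounds follow, and with them (i) and (ii).

Now suppose that (iii) fails, so that $\alpha>1/2$ and the graphs $G_J$ are available. Replace each vertex of $G_J$ by $N$ agents, and link two agents when their vertices are adjacent. The resulting network is connected and $9N$-regular, and it has growth $1296Nr^4\varphi(r)$. Set $\beta=\alpha/(9N)$. We will construct the optimum for a large $N$ that does not depend on $J$. In Steps 1–3, the indices $i,j$ denote vertices of $G_J$, and constants depend only on $\alpha$ and $\varphi$.

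*Step 1: reduction to $G_J$.* Let $P=G_J/9$ and $Q_0=I-\alpha P$. Give all agents at vertex $i$ the same multiplier $\lambda_i>2$, and put
$$\Lambda_0=\operatorname{Diag}(\lambda),\qquad A_0=\frac{\Lambda_0Q_0+Q_0\Lambda_0}2-I .$$
With $\Pi=\mathbf 1\mathbf 1^\top/N$, the dual matrix of the full network is $A_0\otimes\Pi+(\Lambda_0-I)\otimes(I-\Pi)$. It is positive definite if $A_0$ is, and in that case
$$K=K_0\otimes\Pi+\kappa(\Lambda_0)\otimes(I-\Pi),\qquad K_0=\tfrac12A_0^{-1}\Lambda_0,\qquad \kappa(\lambda)=\frac{\lambda}{2(\lambda-1)} .$$
Let $\psi(\lambda)=\kappa(\lambda)-\kappa(\lambda)^2=\frac14-\frac1{4(\lambda-1)^2}$. Condition (4) says that $QKK^\top$ and $K$ have the same diagonal, that is,
$$\frac{(Q_0K_0K_0^\top)_{ii}-(K_0)_{ii}}N=\Big(1-\frac1N\Big)\psi(\lambda_i). \tag{B2}$$

*Step 2: separating the common factor.* Put $\lambda_*=1/(1-\alpha)>2$, and define $h_*>0$ by
$$h_*^2=\lambda_*\psi(\lambda_*)=\frac{2\alpha-1}{4\alpha^2(1-\alpha)}.$$
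For vectors $y,z$ with entries in $[-\eta,\eta]$, set
$$h=h_*(\mathbf 1+y),\qquad u=\lambda_*h_*(\mathbf 1+z),\qquad \lambda_i=\frac{u_i}{h_i},\qquad \epsilon=\frac1{2\sqrt N|u|}.$$
We take $\eta\le1/2$ small enough that $\lambda_i>2$ and $h_i\ge h_0$.

Let $\tilde A=\Lambda_0^{-1}A_0\Lambda_0^{-1}$ and $H=\tilde A-\operatorname{Diag}((\tilde Au)_i/u_i)$. Then $L=\operatorname{Diag}(u)H\operatorname{Diag}(u)$ is the Laplacian of $G_J$ with edge weights $\alpha(h_iu_j+h_ju_i)/18\ge c$. Hence $H\succeq O$, and its kernel is spanned by $u$. Define
$$\Gamma=(H+\epsilon I)^{-1}-\frac{uu^\top}{\epsilon|u|^2},\qquad T=\tfrac12\Lambda_0^{-1}\Gamma .$$

We claim that the rows of $T$ have Euclidean norm at most $C$. Let $e_i$ be the $i$-th unit vector. By the spectral theorem, $|\Gamma e_i|$ is at most the norm of any solution $f$ of $Hf=e_i-u_iu/|u|^2$. With $f=\operatorname{Diag}(u)g$, this equation becomes
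$$Lg=u_i\big(e_i-(u_j^2/|u|^2)_j\big).$$
The right-hand side sums to zero and has absolute sum at most $2u_i$. Lemma B3, after rescaling, proves the claim.

Consider the system of equations, for all $i$,
$$h_i(Q_0h)_i-\psi(\lambda_i)=\frac{h_iu_i}{\sqrt N|u|}+\frac{T_{ii}-(Q_0TT^\top)_{ii}-\psi(\lambda_i)}N, \tag{B3}$$
$$u_i(Q_0h)_i+h_i(Q_0u)_i-2h_i^2=2\epsilon u_i^2. \tag{B4}$$
The left-hand side of (B4) equals $2u_i(\tilde Au)_i$. Thus (B4) implies $\tilde A=H+\epsilon I\succ O$. Since $Tu=0$, it also implies
$$K_0=\sqrt N\,\frac{hu^\top}{|u|}+T,\qquad K_0K_0^\top=Nhh^\top+TT^\top. \tag{B5}$$
Given (B5), equation (B3) is exactly (B2). By Lemma 1, any solution of (B3)–(B4) therefore yields the optimum.

*Step 3: solving the system.* Both right-hand sides are continuous in $(y,z)$. By Step 2, they are at most $CN^{-1/2}$ in absolute value. Both left-hand sides vanish at $y=z=0$. Divide (B3) by $\psi(\lambda_*)$ and (B4) by $h_*^2$, and expand the left-hand sides to first order. The system becomes
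$$\begin{bmatrix}Y+aI&-aI\\Y-4I&Y\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=\mathcal R(y,z), \tag{B6}$$
where
$$Y=I+\lambda_*Q_0=2I+\alpha\lambda_*(I-P),\qquad a=\frac{\lambda_*\psi'(\lambda_*)}{\psi(\lambda_*)}>0 .$$
The remainder $\mathcal R$ is continuous, with $\|\mathcal R\|_\infty\le C(\eta^2+N^{-1/2})$.

The four blocks in (B6) commute, and their determinant is
$$Y^2+2aY-4aI=(Y-\zeta_+I)(Y-\zeta_-I),\qquad \zeta_\pm=-a\pm\sqrt{a^2+4a}<2 .$$
Since $P$ is stochastic, a Neumann series shows that $(Y-\zeta I)^{-1}$ has norm at most $1/(2-\zeta)$ on $\ell^\infty$ whenever $\zeta<2$. The block matrix thus has an inverse of norm at most $C$ on $\ell^\infty$, uniformly in $J$.

Applying this inverse turns (B6) into a fixed-point equation for a continuous map bounded by $C(\eta^2+N^{-1/2})$. Choose $\eta$ small and then $N$ large, so that this bound is at most $\eta$. Brouwer's theorem gives a solution for every $J$.

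*Step 4: conclusion.* Give each agent at vertex $i$ the weight $u_i/(\sqrt N|u|)$, and let $\xi$ be the corresponding weighted sum of the states. It is standard normal, and the weights are at most $3/\sqrt n$. By (B5), every agent at vertex $i$ has covariance $(K_0u)_i/(\sqrt N|u|)=h_i\ge h_0$ with $\xi$. Hence $\operatorname{Var}[\bar\sigma]\ge h_0^2$ for every $J$, and (ii) fails.

Now let $i$ denote an agent, and let $B$ be any set of agents. By (A4), $s_i\le1/(1-\alpha)$. Therefore
$$\operatorname{Cov}\big[\sigma_i-\mathrm E[\sigma_i\mid\theta_B],\,\xi\big]=\operatorname{Cov}\big[\sigma_i,\,\xi-\mathrm E[\xi\mid\theta_B]\big]\ge h_0-\frac3{1-\alpha}\sqrt{\frac{|B|}n}.$$
Taking $B=B(i,r)$ gives $\liminf_JR_i(r)\ge h_0^2$ for every $r$, so (i) fails as well. *Q.E.D.*

### Proof of Proposition 4

Since $\Lambda$ is unique, transitivity implies $\Lambda=I/t_n$ for a scalar $t_n>0$. As $A\succ O$, this scalar lies below the smallest eigenvalue of $Q$, and $K=\frac12(Q-t_nI)^{-1}$.

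Define $\nu_n^\rho$ from the eigenvalue distribution of $Q$ in the same way as $\nu^\rho$. The matrices $Q$ and $Z$ commute. By transitivity, $(f(Q)Z)_{ii}=\int f\,d\nu_n^\rho$ for every function $f$. Let
$$d\mu_n(q)=\frac{d\nu_n^\rho(q)}{4(q-t_n)^2}.$$
This measure has mass $s_i^2$. Summing (4) over agents shows that $s_i$ is at most the reciprocal of the smallest eigenvalue of $Q$, so the masses are bounded. Condition (4) itself becomes
$$\int(q-2t_n)\,d\mu_n(q)=0. \tag{B7}$$

*The limit of $\mu_n$.* Put $\Psi(t)=\int(q-2t)(q-t)^{-2}d\nu^\rho(q)$. The integrand has derivative $-2t/(q-t)^3$ in $t$. Hence $\Psi$ is strictly decreasing on $[0,q_*)$, and it tends to $\Psi(q_*)\in[-\infty,\infty)$ as $t\uparrow q_*$. Take a subsequence along which $t_n\to t$ and $\mu_n\to\mu$ weakly, and write $k(q)=1/(2(q-t))$.

- If $t<q_*$, then $\mu=k^2\nu^\rho$, and (B7) gives $\Psi(t)=0$. Hence $\Psi(q_*)<0$ and $S=0$.
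- If $t=q_*$, the bound on the masses implies that $\nu^\rho$ has no atom at $q_*$ and that $k\in L^2(\nu^\rho)$. Away from $q_*$, we have $\mu=k^2\nu^\rho$. Then (B7) gives $q_*\mu(\{q_*\})=\Psi(q_*)/4$. Hence $\Psi(q_*)\ge0$ and $\mu(\{q_*\})=S$.

The sign of $\Psi(q_*)$ determines which case occurs, and each case determines $t$ and $\mu$. The whole sequence therefore converges, and $\mu$ is $k^2\nu^\rho$ plus an atom of mass $S$ at $q_*$.

*Upper bound.* If $p$ is a polynomial of degree at most $r$, then $(p(Q)\theta)_i$ depends only on the states in $B(i,r)$. Hence
$$R_i(r)\le\int\big(1-2(q-t_n)p(q)\big)^2d\mu_n(q)\longrightarrow S+\int(k-p)^2d\nu^\rho .$$
Polynomials are dense in $L^2(\nu^\rho)$ because its support is compact. Thus $\lim_r\limsup_nR_i(r)\le S$.

*Lower bound.* We may assume that $S>0$, so that $t=q_*$. Fix $r$. Let $\chi$ be continuous, with $0\le\chi\le1$, $\chi(q_*)=1$, and support within $\eta$ of $q_*$. Put $\zeta=(\chi(Q)\sigma)_i$. Then
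$$\operatorname{Var}[\zeta]\to\int\chi^2d\mu,\qquad \operatorname{Cov}[\zeta,\sigma_i]\to\int\chi\,d\mu .$$
The covariances $\operatorname{Cov}[\zeta,\theta_j]$ are entries of the positive semidefinite matrix $\chi(Q)KZ$. Its diagonal entries equal $\int2(q-t_n)\chi\,d\mu_n$, which is at most $C\eta$ for large $n$. All these covariances are thus at most $C\eta$ in absolute value.

The size of $B(i,r)$ is bounded, and $Z\succeq(1-\rho)I$. It follows that $\mathrm E[\zeta\mid\theta_{B(i,r)}]$ has standard deviation at most $C_r\eta$. Apply the Cauchy–Schwarz inequality to $\zeta$ and $\sigma_i-\mathrm E[\sigma_i\mid\theta_{B(i,r)}]$. For small $\eta$, this gives
$$\liminf_nR_i(r)\ge\frac{\big(\int\chi\,d\mu-C_r\eta\big)^2}{\int\chi^2d\mu}.$$
The right-hand side tends to $S$ as $\eta\to0$. *Q.E.D.*

## References

D. Acemoglu, V. M. Carvalho, A. Ozdaglar, and A. Tahbaz-Salehi. The Network Origins of Aggregate Fluctuations. *Econometrica*, 80:1977–2016, 2012.

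M. Aizenman and J. Wehr. Rounding Effects of Quenched Randomness on First-Order Phase Transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.

M. T. Barlow. Which Values of the Volume Growth and Escape Time Exponent Are Possible for a Graph? *Revista Matemática Iberoamericana*, 20:1–31, 2004.

D. Bergemann, T. Heumann, and S. Morris. Information and Volatility. *Journal of Economic Theory*, 158:427–465, 2015.

T. H. Berlin and M. Kac. The Spherical Model of a Ferromagnet. *Physical Review*, 86:821–835, 1952.

P. Dario, M. Harel, and R. Peled. Quantitative Disorder Effects in Low-Dimensional Spin Systems. arXiv:2101.01711, 2021.

S. Demko, W. F. Moss, and P. W. Smith. Decay Rates for Inverses of Band Matrices. *Mathematics of Computation*, 43:491–499, 1984.

Q. Gu, L. Hao, X. Huang, and Y. Sun. Flow Decomposition, Green Testing, and Lane–Emden Inequalities on Weighted Graphs. arXiv:2604.24932, 2026.

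Y. Imry and S.-k. Ma. Random-Field Instability of the Ordered State of Continuous Symmetry. *Physical Review Letters*, 35:1399–1401, 1975.

T. J. Laakso. Ahlfors $Q$-Regular Spaces with Arbitrary $Q>1$ Admitting Weak Poincaré Inequality. *Geometric and Functional Analysis*, 10:111–123, 2000.

P. Lacour-Gayet and G. Toulouse. Ideal Bose Einstein Condensation and Disorder Effects. *Journal de Physique*, 35:425–432, 1974.

M. Miyashita and T. Ui. LQG Information Design. arXiv:2312.09479, version of August 2025.

S. Shin, M. Anitescu, and V. M. Zavala. Exponential Decay of Sensitivity in Graph-Structured Nonlinear Programs. *SIAM Journal on Optimization*, 32:1156–1183, 2022.

A. Smolin and T. Yamashita. Information Design in Smooth Games. *Theoretical Economics*, forthcoming, version of March 2026.

T. Ui. Bayesian Nash Equilibrium and Variational Inequalities. *Journal of Mathematical Economics*, 63:139–146, 2016.
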